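# A Short Proof of the Fisher Consistency of Multiclass Distance Weighted Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiclass Distance Weighted Discrimination (MDWD) is a large margin classifier that fits the scores of all classes in one optimization. Huang et al. (2010) showed that it is Fisher consistent whether or not some class has probability above one half. In this paper we prove their theorem with a single chain of inequalities. If a risk minimizer fails to rank a likelier class strictly above a less likely one, we raise the score of the less likely class by $t$ and then exchange the two scores. The first move costs $o(t)$ and the second saves a fixed multiple of $t$, which is impossible. The proof computes no gradient, does not treat ties separately, and does not use convexity. The same exchange also gives an excess risk bound and the consistency of one-versus-the-rest DWD.

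## 1 Introduction

Distance Weighted Discrimination (DWD), due to Marron et al. (2007), is an alternative to the Support Vector Machine (SVM) designed for high dimensional data. Its binary version is Fisher consistent (Qiao et al. (2010)), which means that a minimizer of the population risk reproduces the Bayes rule. This property need not survive the passage to several classes, and it fails for several multiclass SVMs (Liu (2007); Tewari and Bartlett (2007)). Huang et al. (2010) introduced MDWD, and their main result, Theorem 3 of that paper, is that MDWD retains it.

Three lines of argument lead to this result. Huang et al. (2010) sort the optimal scores by an exchange argument, pass to the gaps between consecutive scores, and exclude a tie at the top by an induction through the Karush-Kuhn-Tucker conditions.

The second argument is the simplest earlier one known to us, and the closest to ours. Zhang (2004, Theorem 5) proved an order preserving property for a family of pairwise comparison losses that includes the MDWD loss. His proof has two stages. An exchange of two scores rules out a strictly wrong order. Since the exchange does nothing to tied scores, he then computes the partial derivatives of the risk and compares two stationarity equations to rule out a tie.

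The third argument comes from bipartite ranking, where a risk of the same form appears (Gao and Zhou (2015); see also Uematsu and Lee (2017)). It also computes the stationarity equations, and compares them term by term using the convexity of the loss.

Our observation is that the exchange alone is enough, provided it is applied next to the minimizer instead of at it. An arbitrarily small push in the wrong direction breaks any tie, and is free to first order. The stationarity equations are then never needed.

The exchange identity itself is not new. It is the first stage of Zhang's proof, and appears in general form in Wang and Scott (2023, Lemma 4.2). Score vectors obtained by exchanging and shifting two coordinates have also been used to derive risk bounds for other losses (Awasthi et al. (2022); Mao et al. (2023)). We have not seen the push used to remove the second stage of Zhang's argument.

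Section 2 fixes the notation. Section 3 states the consistency theorem and two by-products of its proof, and Section 4 discusses what the argument uses. All proofs are in the Appendix, and none relies on a cited result.

## 2 Methodology

Let $(\mathbf{x},y)$ be a random pair in $\mathbb{R}^d\times\{1,\dots,K\}$, where $K\ge 2$, and put $p_k(\mathbf{x})=P(y=k\mid\mathbf{x})$. For a tuning parameter $C>0$, the DWD loss is

$$
l(u)=\begin{cases}2\sqrt{C}-Cu & \text{if } u\le 1/\sqrt{C},\\ 1/u & \text{if } u>1/\sqrt{C}.\end{cases}
\tag{1}
$$

Both pieces have value $\sqrt C$ and slope $-C$ at the junction. Hence $l$ is positive, decreasing and differentiable. The MDWD loss of a score vector $\mathbf{f}\in\mathbb{R}^K$ is

$$
V(\mathbf{f},y)=\sum_{k\ne y}l(f_y-f_k)=\sum_{k=1}^{K}l(f_y-f_k)-l(0).
\tag{2}
$$

The conditional risk of a score vector, and the risk of a measurable function $\mathbf{f}:\mathbb{R}^d\to\mathbb{R}^K$, are

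$$
L_{\mathbf{x}}(\mathbf{f})=\sum_{y=1}^{K}p_y(\mathbf{x})V(\mathbf{f},y),\qquad R(\mathbf{f})=E\,L_{\mathbf{x}}(\mathbf{f}(\mathbf{x})).
\tag{3}
$$

We drop $\mathbf{x}$ from the notation when it is fixed. As in the theorem of Huang et al. (2010), the population risk is minimized over all measurable functions. Imposing $\sum_k f_k=0$ would change nothing, because $V$ depends only on differences of scores.

## 3 Theoretical Properties

Section 3.1 contains the main theorem. Sections 3.2 and 3.3 reuse its proof and are not needed for it.

### 3.1 Fisher Consistency of MDWD

The last sentence of the following statement is Theorem 3 of Huang et al. (2010). The stronger order preserving form, as in Zhang (2004), takes no extra work.

**Theorem 1.** *Let $\mathbf{f}^*$ be any global minimizer of $R$. Then for almost every $\mathbf{x}$ and all $i,j$,*

$$
p_i(\mathbf{x})>p_j(\mathbf{x})\quad\Longrightarrow\quad f_i^*(\mathbf{x})>f_j^*(\mathbf{x}).
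\tag{4}
$$

*In particular, if the largest class probability at such an $\mathbf{x}$ is unique, then so is the largest score, and $\operatorname{argmax}_k f_k^*(\mathbf{x})=\operatorname{argmax}_k p_k(\mathbf{x})$.*

No dominating class is assumed. The words "almost every" appear only because $R$ ignores null sets. The proof gives (4) at every $\mathbf{x}$ where $\mathbf{f}^*(\mathbf{x})$ minimizes $L_{\mathbf{x}}$.

### 3.2 An Excess Risk Bound for MDWD

A minimizer need not exist: if $p_k=0$, then lowering $f_k$ always lowers $L$. Wang and Scott (2023) drew attention to this case and proved a qualitative consistency result covering it, for a much larger family of losses, by analyzing divergent minimizing sequences. For MDWD, the exchange behind Theorem 1 covers it directly and gives a rate.

**Theorem 2.** *Let $\mathbf{f}$ be measurable, and let $\hat y(\mathbf{x})$ be a measurable choice from $\operatorname{argmax}_k f_k(\mathbf{x})$. Write $e^*=1-E\max_k p_k(\mathbf{x})$ for the Bayes error. Then*

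$$
\big(P(\hat y(\mathbf{x})\ne y)-e^*\big)^2\le\frac{8K}{\sqrt C}\,\big(R(\mathbf{f})-\inf R\big).
\tag{5}
$$

*For $K=3$ and $C=1$, the exponent 2 cannot be lowered, whatever constant is used on the right.*

Bounds of this type for other pairwise losses are given by Calauzènes et al. (2013) and Awasthi et al. (2022). Mohri and Zhong (2026) report linear bounds for losses that, like (1), are linear around the origin. The last part of Theorem 2 shows that no linear bound holds for the loss (2) with three classes.

### 3.3 Fisher Consistency of OVR DWD

The One-Versus-The-Rest (OVR) method fits each score separately, by minimizing

$$
R_k(f_k)=E\big[p_k(\mathbf{x})\,l(f_k(\mathbf{x}))+(1-p_k(\mathbf{x}))\,l(-f_k(\mathbf{x}))\big].
$$

Huang et al. (2010, Theorem 2) deduce its consistency from a closed form for the binary minimizer. Our argument applies without that formula.

**Theorem 3.** *If $f_k^*$ minimizes $R_k$ for each $k$, then the conclusions of Theorem 1 hold for $(f_1^*,\dots,f_K^*)$.*

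## 4 Discussion

We have reduced the Fisher consistency of MDWD to one comparison, between the cost of a small push and the saving from an exchange. Relative to Huang et al. (2010), this removes the sorting, the change of variables, the multipliers and the induction. Zhang's proof is already short, and the saving there is one of its two stages: the tie case and the stationarity equations that settle it.

No generality is lost. The pointwise argument works for every nonincreasing differentiable $l$ with $l'(0)<0$, convex or not. One only replaces $Ct$ in (6) below by $l(-t)-l(0)=|l'(0)|\,t+o(t)$.

The argument also isolates the difference between DWD and SVM. With the hinge loss in place of $l$, the exchange still saves a multiple of $t$. However, the minimizer may sit at a kink of the risk, and then the push can cost a multiple of $t$ as well.

## Appendix

Throughout, $\mathbf{e}_j$ is the $j$th coordinate vector, and $\tilde{\mathbf{g}}$ is the vector $\mathbf{g}$ with its $i$th and $j$th entries exchanged.

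**Proof of Theorem 1:** Fix $\mathbf{x}$ and suppose that $p_i>p_j$ but $f_i\le f_j$. For $t>0$ let $\mathbf{g}=\mathbf{f}+t\mathbf{e}_j$, so that $g_i-g_j\le -t$. Passing from $\mathbf{g}$ to $\tilde{\mathbf{g}}$ exchanges $V(\mathbf{g},i)$ with $V(\mathbf{g},j)$ and leaves every other $V(\mathbf{g},y)$ unchanged. By (2) and (3),

$$
L(\mathbf{g})-L(\tilde{\mathbf{g}})=(p_i-p_j)\sum_{k=1}^{K}\big[l(g_i-g_k)-l(g_j-g_k)\big]\ \ge\ (p_i-p_j)\,Ct.
\tag{6}
$$

The inequality holds because $l$ is decreasing: every bracket is nonnegative, and the one with $k=j$ is at least $l(-t)-l(0)=Ct$.

If $\mathbf{f}$ minimized the differentiable function $L$, the left side of (6) would be at most $L(\mathbf{f}+t\mathbf{e}_j)-L(\mathbf{f})=o(t)$ as $t\downarrow0$, a contradiction. So every minimizer of $L_{\mathbf{x}}$ satisfies (4).

It remains to recall the standard fact that $\mathbf{f}^*(\mathbf{x})$ minimizes $L_{\mathbf{x}}$ for almost every $\mathbf{x}$. For each $\mathbf{q}\in\mathbb{Q}^K$, the set where $L_{\mathbf{x}}(\mathbf{q})<L_{\mathbf{x}}(\mathbf{f}^*(\mathbf{x}))$ is null, since otherwise resetting $\mathbf{f}^*$ to $\mathbf{q}$ there would lower $R(\mathbf{f}^*)\le R(\mathbf{0})<\infty$. Outside these countably many null sets, $\mathbf{f}^*(\mathbf{x})$ is a minimizer by the continuity of $L_{\mathbf{x}}$. □

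**Proof of Theorem 2:** At each $\mathbf{x}$, let $i$ be the first index maximizing $p_k$, let $j=\hat y(\mathbf{x})$, and put

$$
\delta=p_i-p_j,\qquad t=\frac{\delta}{2K\sqrt C},\qquad \mathbf{g}=\mathbf{f}+t\mathbf{e}_j,\qquad \mathbf{h}=\mathbf{f}-t\mathbf{e}_j .
$$

These are measurable in $\mathbf{x}$, as is $\tilde{\mathbf{g}}$, and $E\delta=P(\hat y\ne y)-e^*$. We claim that

$$
L(\tilde{\mathbf{g}})+L(\mathbf{h})\le 2L(\mathbf{f})+KC^{3/2}t^2-C\delta t=2L(\mathbf{f})-\frac{\sqrt C\,\delta^2}{4K}.
\tag{7}
$$

If $\delta=0$, then $t=0$ and the exchange preserves $L$, so (7) is an equality.

If $\delta>0$, then $p_j\le 1/2$, so the terms of $L$ that involve $f_j$ have total weight $(K-1)p_j+(1-p_j)\le K/2$. Since $l'$ is Lipschitz with constant $2C^{3/2}$, we have $l(u+t)+l(u-t)\le 2l(u)+2C^{3/2}t^2$ for all $u$. Hence

$$
L(\mathbf{g})+L(\mathbf{h})\le 2L(\mathbf{f})+KC^{3/2}t^2 .
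$$

Subtracting (6), which required only $p_i>p_j$ and $f_i\le f_j$, gives (7).

The left side of (7) has expectation at least $2\inf R$. Thus $E\delta^2\le(8K/\sqrt C)(R(\mathbf{f})-\inf R)$, and (5) follows from $(E\delta)^2\le E\delta^2$.

For the last assertion, take $K=3$, $C=1$ and a constant $\mathbf{x}$. For $0<s\le1$ let

$$
p_1=\frac{1}{2+(2+s)^{-2}},\qquad p_2=\frac49,\qquad p_3=1-p_1-p_2>0 .
$$

At $(2+s,2,0)$, the first two partial derivatives of $L$ are $1-p_1\big(2+(2+s)^{-2}\big)=0$ and $1-\tfrac94p_2=0$. The third also vanishes, because the three sum to zero. As $L$ is convex, this point is a minimizer.

The exchanged vector $(2,2+s,0)$ predicts class 2, so its excess error is $\delta=p_1-p_2=\tfrac{4}{81}s+o(s)$. By the identity in (6), its excess risk is

$$
\delta\Big(2s+\frac12-\frac1{2+s}\Big)=O(\delta^2).
$$

Letting $s\downarrow0$ excludes every exponent below 2. □

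**Proof of Theorem 3:** The vector $\mathbf{f}^*$ minimizes $\sum_kR_k$, which is the risk (3) for the loss $V(\mathbf{f},y)=l(f_y)+\sum_{k\ne y}l(-f_k)$. This loss is differentiable and behaves like (2) under an exchange of scores. Put $m(u)=l(-u)-l(u)$. Then $m'\ge C$, because $l$ is decreasing and has slope $-C$ at whichever of $\pm u$ is nonpositive. For $p_i>p_j$ and $g_j-g_i\ge t$, we therefore have

$$
L(\mathbf{g})-L(\tilde{\mathbf{g}})=(p_i-p_j)\big[m(g_j)-m(g_i)\big]\ge(p_i-p_j)\,Ct .
$$

With this in place of (6), the proof of Theorem 1 applies unchanged. □
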